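# Stability Critical Graphs and a Local Theorem on Rank Facets of the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sewell and Trotter proved that in a graph with no even subdivision of $K_4$, every nontrivial rank facet of the stable set polytope comes from an edge or an odd cycle. They also gave a matching min-max relation and a polynomial time algorithm. We prove a local form of this theorem that holds in every graph. Group the even subdivisions of $K_4$ into *$K_4$-components* by merging those that share an edge. Then every nontrivial rank facet comes from an edge or a chordless odd cycle, or is supported inside a single $K_4$-component. For 0–1 objectives, the node, edge and odd cycle inequalities together with the stable set polytopes of the components form an exact relaxation. Hence a maximum cardinality stable set can be found in polynomial time whenever the components belong to a class on which the weighted problem is polynomial. All of this rests on a new theorem: in a connected $\alpha$-critical graph other than an odd cycle, any two adjacent edges lie in a common even subdivision of $K_4$. The corresponding statement for three edges at a node, conjectured by Sewell and Trotter in 1993, is not settled here.

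---

Edges and odd cycles give the simplest upper bounds on the size of a stable set, and it is natural to ask what makes further bounds necessary. Sewell and Trotter [15] showed that for 0–1 objectives the cause is always an even subdivision of $K_4$. If a graph has none, then edges and odd cycles account for all of its nontrivial rank facets and determine its stability number. Their theorem is global, so it gives no information about a graph that contains even one such subdivision. This paper shows that the conclusion can fail only where the subdivisions are located.

The theorem of [15] is derived from an earlier one [14], which answered a question of Chvátal [5]: every connected $\alpha$-critical graph other than $K_1$, $K_2$ or an odd cycle contains an even subdivision of $K_4$. Fiorini and Joret [7] later gave a shorter proof. A local theorem needs control over the position of the subdivision. For odd cycles such control is classical: by results of Andrásfai [1] and Berge [2], any two adjacent edges of an $\alpha$-critical graph lie on a chordless odd cycle.

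Sewell and Trotter [14] conjectured that any three edges with a common endnode in an $\alpha$-critical graph lie in an even subdivision of $K_4$. The closest result we know is that of Chen and Zang [3], who placed the three edges in an odd-$K_4$. This is a subdivision whose four triangles are odd, although its six paths need not be. That conclusion is too weak for our purpose, since graphs with no even subdivision of $K_4$ may contain odd-$K_4$'s. Other related work treats arbitrary weights under different global hypotheses, both polyhedrally [9, 13] and algorithmically [4, 8].

In Section 2 we prove that any two adjacent edges of a connected $\alpha$-critical graph, other than an odd cycle, lie in an even subdivision of $K_4$. We know of no earlier proof of this even for one prescribed edge. The argument does not use the theorem of [14], which it contains. Section 3 applies it to the rank facets of an arbitrary graph, and Section 4 derives the min-max relation and the algorithm.

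## 1 Definitions and Notation

Graphs are finite, simple and undirected. A *maximum stable set* (MSS) of $G=(V,E)$ is a stable set of the largest possible size $\alpha(G)$. We write $G[U]$ for the subgraph induced by $U\subseteq V$, and $x(U)$ for $\sum_{v\in U}x_v$. When no confusion can arise, a subgraph is identified with its node set.

The convex hull of the incidence vectors of the stable sets of $G$ is denoted by $P(G)$. A *rank facet* is a facet defined by an inequality $x(U)\le\alpha(G[U])$. It is *nontrivial* if $|U|\ge2$.

An edge $e$ is *critical* if $\alpha(G-e)>\alpha(G)$. A graph is *critical* ($\alpha$-critical) if all of its edges are. A *skeleton* of $G$ is a spanning critical subgraph $H$ with $\alpha(H)=\alpha(G)$; one is obtained by deleting noncritical edges one at a time. We use three standard facts (see [12]).

* Every skeleton of $G$ contains every critical edge of $G$.
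* The components of a skeleton are critical, and every MSS of $G$ meets each component $Y$ in an MSS of $Y$.
* If $S$ and $T$ are MSSs of a graph $Y$, then $Y$ contains a perfect matching between $S\setminus T$ and $T\setminus S$. This follows from Hall's theorem.

A subdivision of $K_4$ consists of four *corners* joined in pairs by six internally disjoint paths. It is an *even subdivision* if each path has an even number of interior nodes, that is, odd length. Such subdivisions are also called totally odd.

Consider the finest equivalence relation on the even subdivisions of $K_4$ in $G$ under which any two that share an edge are equivalent. The union of the members of one class is a *$K_4$-component* of $G$. Distinct $K_4$-components have no edge in common. A graph has no $K_4$-component exactly when it satisfies the hypothesis of Sewell and Trotter.

## 2 Critical Graphs and Even Subdivisions of $K_4$

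In this section we find an even subdivision of $K_4$ through two prescribed edges. We begin with a connectivity property of critical graphs.

**Lemma 1** *Let $R$ be an MSS of a connected critical graph $Y$. Then the spanning subgraph of $Y$ formed by the edges with an endnode in $R$ is connected.*

**Proof.** Suppose $V(Y)$ splits into nonempty sets $V_1,V_2$ with no such edge between them. Some edge $e$ of $Y$ joins $V_1$ to $V_2$. Let $S$ be a stable set of $Y-e$ of size $|R|+1$. Both $S\cap V_1$ and $S\cap V_2$ are stable in $Y$, and we may assume that $|S\cap V_1|>|R\cap V_1|$. No node of $R\cap V_2$ has a neighbor in $V_1$. Hence $(S\cap V_1)\cup(R\cap V_2)$ is a stable set of $Y$ larger than $R$, a contradiction. ∎

The next lemma is the main step. The idea of deleting a neighbor of a node and examining a skeleton of what remains comes from [14] and [7], and the alternating tree is the usual one from matching theory [6]. The new ingredient is an exchange of skeletons that enlarges the tree whenever it fails to produce the subdivision.

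**Lemma 2** *Let $vu_1,vu_2,vu_3$ be distinct critical edges of a graph $G=(V,E)$. Suppose that in every skeleton of $G-u_3$ the component containing $v$ is an odd cycle. Then $G$ has an even subdivision of $K_4$ that contains all three edges.*

**Proof.** Write $\alpha=\alpha(G)$. For $i=1,2,3$, take a stable set of size $\alpha+1$ in $G-vu_i$ and remove $v$ from it. The result $T_i$ is an MSS of $G$ that contains $u_i$, but contains neither $v$ nor any other neighbor of $v$. The sets $T_1\cup\{v\}$ and $T_2\cup\{v\}$ avoid $u_3$. Hence $\alpha(G-u_3)=\alpha$, and the edges $vu_1,vu_2$ are critical in $G-u_3$.

*The skeleton.* Let $H$ be any skeleton of $G-u_3$. Its component containing $v$ is an odd cycle
$$C=p_0p_1\cdots p_{2k}p_0,\qquad p_0=v,\quad p_1=u_1,\quad p_{2k}=u_2 .$$
Call the other components of $H$ *outer*.

Each of $T_1,T_2$ meets every component of $H$ in an MSS. An MSS of $C$ that misses both ends of a given edge is uniquely determined, so
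$$T_1\cap C=\{p_1,p_3,\dots,p_{2k-1}\},\qquad T_2\cap C=\{p_2,p_4,\dots,p_{2k}\}.$$

The set $T_3$ misses $p_{2k},p_0,p_1$, so it has at most $k-1$ nodes on $C$. Therefore it has at least $\alpha-k$ nodes in the outer components, whose stability numbers add up to $\alpha-k$. It follows that $T_3$ meets every outer component in an MSS.

In each outer component $Y$, choose a perfect matching between $(T_1\setminus T_3)\cap Y$ and $(T_3\setminus T_1)\cap Y$. Let $M$ be the union of these matchings.

*The tree.* We grow a tree $F$ with color classes $X\subseteq T_3\setminus T_1$ and $X'\subseteq T_1\setminus T_3$. Start with $X=\{u_3\}$ and $X'=\emptyset$.

Suppose some $x\in X$ has a neighbor $y\in T_1$ outside $C\cup X'$. Then $y\notin T_3$, and $y$ lies in an outer component, so $M$ matches it to a node $x'\in T_3\setminus T_1$. The node $x'$ is not yet in $X$, because $X\setminus\{u_3\}$ consists of the mates of the nodes in $X'$. Add $y$ to $X'$, add $x'$ to $X$, and add the edges $xy$ and $yx'$ to $F$.

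When no further step is possible, the following hold.

(a) $M$ matches $X'$ onto $X\setminus\{u_3\}$, and every node of $X'$ has degree two in $F$.

(b) Every node of $T_1$ with a neighbor in $X$ lies in $C\cup X'$.

Among all choices of $H$, $M$ and $F$, fix one for which $|X|$ is largest.

*The set $R$.* Define
$$R=\bigl(T_1\setminus(C\cup X')\bigr)\cup X .$$
By (b), $R$ is a stable set of $G-C$. By (a), it contains $u_3$ and meets every outer component in an MSS, so $|R|=\alpha-k+1$. Since $R\setminus X\subseteq T_1$, we also have:

(c) Every node of $R$ with a neighbor in $T_1$ lies in $X$.

Let $L$ be the spanning subgraph of $G-C$ formed by the edges with an endnode in $R$. Let $W$ be the node set of the component of $L$ that contains $u_3$. Then $W$ contains $F$. By Lemma 1, $W\setminus\{u_3\}$ is a union of outer components.

Let $Z$ be the set of nodes of $C$ that have a neighbor in $R\cap W$. Every neighbor of a node of $R\cap W$ lies in $W\cup Z$.

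The set $R\cup(T_1\cap C)$ has $\alpha+1$ nodes, so it is not stable. By (c), some node of $T_1\cap C$ therefore has a neighbor in $X$, and so belongs to $Z$. Let $i$ be the smallest odd index with $p_i\in Z$. By (c) again, $p_i$ has a neighbor $x\in X$.

*Case 1: $p_j\in Z$ for some even $j>i$.*

Let $m\in R\cap W$ be a neighbor of $p_j$, and let $J$ be a shortest path in $L$ from $m$ to $F$. We claim that $J$ ends in $X$. If $J$ has no edge, this holds because $R\cap F=X$. If $J$ has an edge and ends at $y\in X'$, then the node before $y$ belongs to $R$. By (c) that node lies in $X$, contrary to the choice of $J$. This proves the claim.

Let $F^*$ be the tree obtained from $F\cup J$ by adding the edges $u_3v$, $xp_i$ and $mp_j$. It meets $C$ only in the three leaves $v,p_i,p_j$, and each of its edges has exactly one endnode in $R$. By (a) and the claim, every node of $F^*$ outside $R$ has degree at most two in $F^*$.

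The smallest subtree of $F^*$ containing $v,p_i,p_j$ consists of three paths issuing from a node $c$ of degree three. Thus $c\in R$, and all three paths have odd length. The nodes $v,p_i,p_j$ divide $C$ into arcs of lengths $i$, $j-i$ and $2k+1-j$, which are odd as well.

These six paths form an even subdivision of $K_4$ with corners $v,p_i,p_j,c$. It contains $vu_1$, $vu_2$ and $vu_3$, as required.

*Case 2: there is no such $j$.*

We show that this case is impossible. Here
$$Z\subseteq\{p_0,p_2,\dots,p_{i-1}\}\cup\{p_i,p_{i+2},\dots,p_{2k-1}\}.\tag{1}$$

Let $G'=G-W$. The components of $H$ outside $W$, one of which is $C$, span $G'$. Each of $T_1,T_2$ meets all of them in MSSs. Hence these components form a skeleton of $G'$, the set $T_2\setminus W$ is an MSS of $G'$, and
$$\alpha(G')=\alpha-\bigl(|R\cap W|-1\bigr).\tag{2}$$

We claim that every MSS $T$ of $G'$ contains $p_{i-1}$ or $p_i$. Suppose $T$ contains neither. Since $T\cap C$ is an MSS of $C$, it must equal
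$$\{p_1,p_3,\dots,p_{i-2}\}\cup\{p_{i+1},p_{i+3},\dots,p_{2k}\}.$$
By (1), $T$ is then disjoint from $Z$, so $T\cup(R\cap W)$ is stable in $G$. By (2) this set has $\alpha+1$ nodes, a contradiction.

The set $T_2\setminus W$ contains neither $p_0$ nor $p_1$, so the claim forces $i\ge3$. In particular $v\notin\{p_{i-1},p_i\}$. Since $p_{i-1}$ and $p_i$ are adjacent, the claim also gives
$$\alpha(G'-p_{i-1}-p_i)=\alpha(G')-1 .$$

Let $H^*$ be the disjoint union of

* the outer components of $H$ that lie in $W$,
* the single edge $p_{i-1}p_i$, and
* a skeleton of $G'-p_{i-1}-p_i$.

Then $H^*$ spans $G-u_3$ and all of its components are critical. By (2), $\alpha(H^*)=\alpha$. So $H^*$ is another skeleton of $G-u_3$. Its component $C^*$ containing $v$ is an odd cycle by hypothesis, and it avoids $W\cup\{p_i\}$.

Choose a matching $M^*$ for $H^*$ as before, taking it to agree with $M$ on the components that lie in $W$. Since $F$ lies in $W$, every step in the construction of $F$ is also a legal step for $H^*$ and $M^*$. After these steps, $x\in X$ has the neighbor $p_i\in T_1$, which lies outside $C^*\cup X'$. The tree can therefore be grown further, contradicting the maximality of $|X|$. ∎

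The hypothesis on skeletons disappears when only two of the edges are prescribed.

**Theorem 3** *Let $G$ be a connected critical graph that is not an odd cycle. Then any two adjacent edges of $G$ lie in a common even subdivision of $K_4$.*

**Proof.** We use induction on the number of nodes. Let $vu_1$ and $vu_2$ be the two edges.

First, $G$ has no node of degree one. Suppose $a$ were such a node, with neighbor $b$. Since $G$ is connected and has at least three nodes, $b$ has another neighbor $b'$. Replacing $b$ by $a$ in an MSS of $G-bb'$ would give a stable set of $G$ of size $\alpha(G)+1$. Even cycles are not critical, so $G$ has a node of degree at least three.

Next, we may assume that $v$ has degree at least three. Otherwise, take a shortest path from $v$ to a node $v'$ of degree at least three. All of its nodes except $v'$ have degree two in $G$. A subdivision of $K_4$ that contains the last edge of this path must therefore contain both edges at $v$. So it suffices to treat that last edge together with any other edge at $v'$.

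Let $u_3$ be a third neighbor of $v$. As at the start of the proof of Lemma 2, the edges $vu_1$ and $vu_2$ are critical in $G-u_3$, and so belong to every skeleton of $G-u_3$. Suppose that in some such skeleton the component $Y$ containing $v$ is not an odd cycle. Then $Y$ is a connected critical graph with fewer nodes than $G$, and the induction hypothesis gives the subdivision inside $Y$. If there is no such skeleton, Lemma 2 gives the subdivision. ∎

Adjacency cannot be dropped from Theorem 3. Consider the Moser spindle, which has the four triangles $ya_1a_2$, $aa_1a_2$, $yb_1b_2$, $bb_1b_2$ and one further edge $ab$. It is critical, with $\alpha=2$. Because of the cutsets $\{y,a\}$ and $\{y,b\}$, the corners of any subdivision of $K_4$ are $y,a_1,a_2,a$ or $y,b_1,b_2,b$. In the first case, a subdivision that uses $b_1b_2$ joins $y$ to $a$ by a path of length four. The second case is symmetric. Hence no even subdivision contains both $a_1a_2$ and $b_1b_2$.

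## 3 Rank Facets and $K_4$-Components

We now turn to arbitrary graphs. Theorem 3 confines their critical subgraphs to their $K_4$-components.

**Corollary 4** *Every connected critical subgraph $Y$ of a graph $G$ is a node, an edge, an odd cycle, or a subgraph of a single $K_4$-component of $G$.*

**Proof.** Suppose $Y$ is none of the first three. By Theorem 3, each edge of $Y$ lies in a $K_4$-component, and adjacent edges lie in the same one. Since $Y$ is connected, all of its edges lie in the same one. ∎

The connection with facets is supplied by Theorem 4 of [15].

**Theorem 5 (Sewell and Trotter)** *If $x(U)\le\alpha(G[U])$ defines a nontrivial rank facet of $P(G)$, then $G[U]$ has a connected skeleton.*

The following theorem is the local form of their description of rank facets. Theorem 8 of [15] is the case in which $G$ has no $K_4$-component.

**Theorem 6** *Let $G$ be any graph.*

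*(i) If $x(U)\le\alpha(G[U])$ defines a nontrivial rank facet of $P(G)$, then $G[U]$ is an edge or a chordless odd cycle, or some $K_4$-component of $G[U]$ contains every node of $U$. In the last case, $U$ lies in a single $K_4$-component of $G$.*

*(ii) If a chordless odd cycle $C$ is contained in no even subdivision of $K_4$, then $x(C)\le(|C|-1)/2$ defines a facet of $P(G)$.*

**Proof.** (i) Let $Y$ be a connected skeleton of $G[U]$, and apply Corollary 4 in the graph $G[U]$. It remains only to exclude the possibility that $Y$ is an odd cycle with a chord in $G$. A chord would partition $U$ into a shorter odd cycle and a path with a positive even number of nodes. The given inequality would then be the sum of an odd cycle inequality and one or more edge inequalities, so it would not define a facet.

(ii) This is the usual lifting argument. Let $u$ be a node outside $C$. We show that some MSS of $C$ contains no neighbor of $u$.

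We may assume that $u$ has a neighbor on $C$. Orient $C$. The neighbors of $u$ divide it into arcs, and the number of arcs of odd length is odd. If there were at least three, the initial nodes of three successive odd arcs would divide $C$ into three odd paths. Together with $u$, these would give an even subdivision of $K_4$ containing $C$. So there is exactly one odd arc. The MSS of $C$ that misses both ends of the first edge of this arc contains no neighbor of $u$.

Adding $u$ to this MSS gives a stable set of $G$ that satisfies the inequality with equality. These sets, one for each $u$, together with the $|C|$ MSSs of $C$, have $|V|$ linearly independent incidence vectors. ∎

In particular, suppose that a node $v$ lies in no even subdivision of $K_4$. Then every nontrivial rank facet involving $x_v$ comes from an edge or a chordless odd cycle, whatever the rest of the graph contains.

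## 4 A Relaxation of the Stable Set Polytope

In this section we show that, for 0–1 objectives, the odd cycle relaxation needs strengthening only on the $K_4$-components, and on each of them separately. Let $Q(G)$ be the set of vectors $x\in\mathbb R^V$ that satisfy
$$
\begin{aligned}
0\le x_v&\le1 &&\text{for every node }v,\\
x_u+x_v&\le1 &&\text{for every edge }uv,\\
x(C)&\le(|C|-1)/2 &&\text{for every odd cycle }C,\\
(x_v:v\in B)&\in P(B) &&\text{for every $K_4$-component }B.
\end{aligned}
$$
Clearly $P(G)\subseteq Q(G)$.

For the dual problem, a *piece* is one of the following:

* a node or an edge, with cost $1$;
* an odd cycle $C$, with cost $(|C|-1)/2$;
* a set $D$ of nodes of one $K_4$-component $B$, with cost $\alpha(B[D])$.

Every $x\in Q(G)$ sums to at most the cost of a piece over the nodes of that piece.

**Theorem 7** *For every graph $G=(V,E)$ and every $U\subseteq V$,*
$$\alpha(G[U])=\max\{x(U):x\in Q(G)\}=\min\{\text{total cost of a partition of $U$ into pieces}\}.$$

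**Proof.** Each of the three quantities is at most the next. So it suffices to find a partition of cost at most $\alpha(G[U])$.

Take a skeleton of $G[U]$. By Corollary 4, each of its components $Y$ is a node, an edge, an odd cycle, or a subgraph of a $K_4$-component $B$. In the first three cases $Y$ is a piece of cost $\alpha(Y)$. In the last case $Y$ is a spanning subgraph of $B[V(Y)]$, so $V(Y)$ is a piece of cost at most $\alpha(Y)$. The numbers $\alpha(Y)$ add up to $\alpha(G[U])$. ∎

When $G$ has no $K_4$-component, this is the min-max relation of Theorem 9 of [15], with single nodes allowed as pieces.

The hierarchy of [15] localizes in the same way. Let $T^\delta$ be the class of graphs in which every connected critical subgraph $Y$ satisfies $|V(Y)|-2\alpha(Y)\le\delta$. This quantity is at most $1$ for nodes, edges and odd cycles, so Corollary 4 gives the following.

**Corollary 8** *For $\delta\ge1$, a graph belongs to $T^\delta$ if and only if each of its $K_4$-components does.*

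To obtain an algorithm we need two known results, from [10] and [11] respectively.

**Theorem 9 (Grötschel, Lovász and Schrijver)** *For rational polyhedra given with a bound on the encoding length of their defining inequalities, linear optimization and separation are polynomially equivalent. The system of bounds, edge inequalities and odd cycle inequalities of a graph can be separated in polynomial time.*

**Theorem 10 (Kawarabayashi, Reed and Wollan)** *For each fixed $k$, one can decide in polynomial time whether $k$ given pairs of nodes in a graph can be joined by node-disjoint paths whose lengths have prescribed parities.*

**Theorem 11** *Let $\mathcal C$ be a class of graphs in which a maximum weight stable set can be found in polynomial time. Then an MSS can be found in polynomial time in every graph whose $K_4$-components all belong to $\mathcal C$. If $\mathcal C$ is closed under taking subgraphs, then a minimum cost partition of the nodes into pieces can also be found in polynomial time.*

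**Proof.** To find the $K_4$-components, it suffices to decide for each pair of adjacent edges $e,f$ whether they lie in a common even subdivision of $K_4$. Such a subdivision consists of $e$, $f$ and the at most twelve edges at its corners, together with at most eight node-disjoint paths. There are polynomially many choices for these edges, for the ends of the paths and for their parities. For each choice, delete the chosen edges and those of their endnodes that are not ends of paths, and apply Theorem 10.

By Theorem 9 and the assumption on $\mathcal C$, we can separate over $P(B)$ for each component $B$. Hence we can separate over $Q(G)$, and therefore optimize over it. By Theorem 7, this computes $\alpha(G[U])$ for any $U\subseteq V$.

Start with $U=V$ and examine the nodes in turn, deleting a node from $U$ whenever this leaves $\alpha(G[U])$ unchanged. The final set is minimal subject to $\alpha(G[U])=\alpha(G)$, so it is an MSS.

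Finally, each $K_4$-component of a subgraph of $G$ is contained in a $K_4$-component of $G$. If $\mathcal C$ is closed under subgraphs, we can therefore compute the stability number of every subgraph of $G$, and so find a skeleton of $G$. As in the proof of Theorem 7, its components give an optimal partition. ∎

For example, $\mathcal C$ may be the class of perfect graphs [10], or the class of graphs of treewidth at most a fixed constant. Taking $\mathcal C$ empty recovers the algorithmic result of [15].

## 5 Final Remarks

The restriction to 0–1 objectives in Theorem 7 is necessary. Join a new node to the three nodes of a triangle by internally disjoint paths of length two. The resulting graph has no $K_4$-component. Give the new node weight $2$ and all other nodes weight $1$. Every stable set then has weight at most $3$. However, the point with value $2/3$ on the new node and $1/3$ elsewhere lies in $Q(G)$ and has weight $10/3$.

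We have not proved the three-edge conjecture of Sewell and Trotter. Lemma 2 proves it whenever, for one of the three neighbors $u_i$, every skeleton of $G-u_i$ has an odd cycle as its component through $v$. The induction in Theorem 3 retains only two of the edges, because it passes to a subgraph of $G-u_3$. A proof of the full conjecture would sharpen Corollary 4, since every node of degree at least three in a critical subgraph would then be a corner of an even subdivision of $K_4$.
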